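# Empirical Sensitivity in Wasserstein Robust Performative Prediction: A Nearly Tight √d Gap for High-Dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—Recent convergence guarantees for Wasserstein robust performative prediction assume that the *empirical* distribution is Lipschitz in the deployed model. The standard sensitivity assumption concerns the *population*. This paper determines, up to logarithmic factors, how far apart the two can be when the data dimension is unrestricted. For models in the unit ball of $\mathbb R^d$, we construct an $\varepsilon$-sensitive population with a smooth positive density on a cube of very high dimension. Every equally weighted sample that stays within Wasserstein distance $c\varepsilon/\log^2 d$ of it has sensitivity at least $c\varepsilon\sqrt d/\log^2 d$, whatever the sample size. The same bound holds with probability $1-O(1/n)$ for $n$ independent draws, however they are coupled across models. Conversely, every $\varepsilon$-sensitive population on a compact convex set is approximated by designed samples whose sensitivity is at most $\varepsilon\sqrt d+o(1)$. Consequently, the population sensitivity below which some accurate sample makes robust retraining converge to a unique stable point, for all losses in a fixed smooth class, is $d^{-1/2}$ up to logarithms.

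**Index Terms**—Decision-dependent distributions, distributionally robust optimization, empirical measures, lower bounds.

## I. Introduction

Deploying a predictive model can change the data on which it is later retrained. In performative prediction, this effect is measured by the sensitivity $\varepsilon$, the Lipschitz constant of the map from models to distributions in the 1-Wasserstein distance. For smooth, strongly convex losses, retraining converges when $\varepsilon$ lies below a dimension-free threshold [2].

A learner usually has a sample in place of the population. Wang, Wang and Johansson [1] therefore retrain against a Wasserstein-penalized worst case around the empirical distribution. They prove linear convergence to a unique stable point, again below a dimension-free threshold. Their Assumption 1, however, bounds the sensitivity of the empirical distribution.

One would like to state these guarantees in terms of the population. Discrete data are an obvious obstacle, because exact samples must jump between atoms. It is natural to expect the difficulty to disappear if the density is smooth, the sample is large, and the sample points may be adjusted freely. We show that it does not.

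**Table I.** Comparison of results on sensitivity.

| Ref. | Object | Status of its sensitivity |
|---|---|---|
| [2] | Population | Assumed |
| [3] | Scenarios with variable weights | Assumed |
| [1] | Empirical distribution | Assumed |
| [6], [7] | Labelled individuals | Need not be inherited from the population |
| **This work** | Equally weighted, unlabelled, approximate samples | Worst-case loss between $c\sqrt d/\log^2d$ and $\sqrt d$ |

### A. Our Contributions

Let the models range over the unit ball of $\mathbb R^d$.

1. **Lower bound.** For one smooth population, every accurate sample of every size is more sensitive by a factor $\Omega(\sqrt d/\log^2d)$ (Theorem 1).
2. **Upper bound.** A factor $\sqrt d$ is always attainable in the limit by large samples designed with knowledge of the population (Theorem 2).
3. **Stability.** The gap also affects the conclusions of [1]. On the population of Theorem 1, with $\varepsilon$ of order $\log^2d/\sqrt d$, every accurate Lipschitz sample admits a well-conditioned loss with several stable points, and another for which retraining cycles (Theorem 3). These losses depend on the sample.

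The data dimension in the lower bound is finite but enormous compared with $d$. The result rules out a dimension-free passage from population to sample. It does not settle the case of a fixed data dimension.

### B. Related literature

Jia et al. [3] assume sensitivity of a discrete reference distribution whose weights may vary with the decision. Section V shows that this freedom removes the gap. Other recent work studies the complexity of stable points beyond the contraction threshold [4] and generalization under performativity [5].

The closest mathematical results concern representing a family of measures by labelled particles. Lavenant [6] showed that the superposition principle fails for two-dimensional parameters. Li and Anantharam [7] bound the distortion of simultaneous couplings, which is related to the nonembeddability of the Wasserstein distance into $L_1$ [8], [9]. These obstructions do not apply to empirical distributions, whose atoms can be rematched for each pair of models. Indeed, on any finite set of models, large samples preserve all Wasserstein distances arbitrarily well. We know of no earlier unbounded lower bound for unlabelled approximate samples.

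Several tools are borrowed. Homology covers were used to embed graphs of large girth in [10], [11], and measures on cosets appear in [9]. Smoothing followed by a linear estimate is a known approach to Lipschitz extension and lifting problems [12], [13]. Our partitions of unity and averaged shifts are in the spirit of [12], [14]. The main new ingredient is Lemma 4.

Section II states the problem, and Section III gives the two bounds. Section IV applies them to retraining. Section V presents two settings without a gap, and Section VI concludes. Most proofs are in the Appendix.

## II. Preliminaries and problem statement

Vector norms are Euclidean and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C$ denote positive universal constants that may change between occurrences.

### A. Performative prediction

Let $\Theta$ be the closed unit ball of $\mathbb R^d$, with $d\ge2$, and let $\Xi\subset\mathbb R^k$ be compact and convex. A distribution map $\mathbb P$ assigns a probability measure on $\Xi$ to each $\theta\in\Theta$. Define

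$$
\operatorname{sens}(\mathbb P)=\sup_{\theta\ne\theta'}\frac{W_1(\mathbb P(\theta),\mathbb P(\theta'))}{\|\theta-\theta'\|}.
$$

The map is *$\varepsilon$-sensitive* if $\operatorname{sens}(\mathbb P)\le\varepsilon$. By Kantorovich–Rubinstein duality, this holds exactly when $\theta\mapsto\mathbb E_{\mathbb P(\theta)}\varphi$ is $\varepsilon$-Lipschitz for every 1-Lipschitz $\varphi$.

### B. Distributionally robust retraining

For a loss $l$ and a constant penalty $\lambda>0$, put

$$
\phi(\theta,\xi,\zeta)=l(\theta,\zeta)-\lambda\|\xi-\zeta\|^2,\qquad f(\theta,\xi)=\max_{\zeta\in\Xi}\phi(\theta,\xi,\zeta),
$$

and let $\zeta^*(\theta,\xi)$ be the maximizer. A model $\theta_s$ is *stable* for a map $\hat{\mathbb P}$ if it minimizes $\mathbb E_{\hat{\mathbb P}(\theta_s)}f(\cdot,\xi)$ over $\Theta$. Distributionally robust repeated risk minimization (DR-RRM) is the iteration

$$
\theta_{t+1}=\mathop{\arg\min}_{\theta\in\Theta}\ \mathbb E_{\xi\sim\hat{\mathbb P}(\theta_t)}\,\phi\big(\theta,\xi,\zeta^*(\theta_t,\xi)\big).\tag{1}
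$$

Its fixed points are stable, because the objective in (1) lies below $\mathbb E_{\hat{\mathbb P}(\theta_t)}f$ and touches it at $\theta_t$.

**Lemma 1** ([1, Theorem 1], constant penalty). *Let $l$ be smooth and $m$-strongly convex in $\theta$, with mixed Hessian of operator norm at most $L$. Let $\phi$ be $\mu$-strongly concave in $\zeta$. If*

$$
\kappa:=\big(2\lambda L\operatorname{sens}(\hat{\mathbb P})+L^2\big)/(m\mu)<1,
$$

*then the stable point is unique and (1) converges to it linearly.*

The proof in [1] applies to any distribution map, empirical or not.

### C. Empirical distribution maps

An *$n$-point map* has the form $\hat{\mathbb P}(\theta)=\frac1n\sum_{i=1}^n\delta_{\xi_i(\theta)}$ with $\xi_i(\theta)\in\Xi$. The individual functions $\xi_i$ need not be continuous. The *tracking error* of $\hat{\mathbb P}$ is

$$
\operatorname{err}(\hat{\mathbb P})=\sup_{\theta\in\Theta}W_1\big(\hat{\mathbb P}(\theta),\mathbb P(\theta)\big).
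$$

If the ambiguity sets $\{W_2^2\le\rho\}$ of [1] contain the population, then $\operatorname{err}(\hat{\mathbb P})\le\sqrt\rho$. We ask how small $\operatorname{sens}(\hat{\mathbb P})$ can be when the tracking error is small and $n$ is unrestricted.

The following facts come from Almgren's theory of multiple-valued functions.

**Lemma 2** ([15, Theorems 1.7 and 1.13]). *Consider maps into the equally weighted $n$-point measures on $\mathbb R^k$.*

1. *A Lipschitz map on a subset of $\mathbb R^d$ has a Lipschitz extension to $\mathbb R^d$, possibly with a larger constant.*
2. *If $\hat{\mathbb P}$ is Lipschitz, then for almost every $\theta$ there are matrices $J_i\in\mathbb R^{k\times d}$, with $J_i=J_j$ whenever $\xi_i(\theta)=\xi_j(\theta)$, such that*
$$
W_1\Big(\hat{\mathbb P}(\theta+v),\ \tfrac1n\textstyle\sum_i\delta_{\xi_i(\theta)+J_iv}\Big)=o(\|v\|).
$$

At such a point, $W_1(\hat{\mathbb P}(\theta+v),\hat{\mathbb P}(\theta))=\frac1n\sum_i\|J_iv\|+o(\|v\|)$, since each displaced atom is closest to its own origin. Hence, for a Lipschitz $n$-point map,

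$$
\operatorname{sens}(\hat{\mathbb P})=\operatorname*{ess\,sup}_\theta\ \max_{\|v\|=1}\ \frac1n\sum_i\|J_iv\|.\tag{2}
$$

The expansion gives "$\ge$". For "$\le$", differentiate $\mathbb E_{\hat{\mathbb P}(\theta)}\varphi$ for smooth 1-Lipschitz $\varphi$ and use duality.

## III. Main results

A population can use an unrelated transport plan for each direction in which the model moves. By Lemma 2, the atoms of a sample have velocities that are linear in that direction. This difference causes the gap.

### A. Lower bound

For $F:\mathbb R^k\to\mathbb R^d$ and $u$ uniform on the unit sphere, define

$$
Z_F(\mathbb P)=\mathbb E_u\big[u^\top\,\mathbb E_{\mathbb P(u)}F\big].
$$

The first lemma bounds this statistic for all samples.

**Lemma 3.** *If $F$ is continuously differentiable and $\|DF\|_F\le A$, then every $n$-point map of finite sensitivity satisfies*

$$
Z_F(\hat{\mathbb P})\le A\sqrt{\frac{\pi}{2d}}\ \operatorname{sens}(\hat{\mathbb P}).
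$$

The second lemma encodes points of $\mathbb R^d$ by distributions, so that they can be decoded by a map whose derivative has small Frobenius norm. For comparison, the identity decoder has Frobenius norm $\sqrt d$.

**Lemma 4.** *Let $R\ge100$ be an integer. Let $G_0$ be a finite connected graph whose vertices carry labels $a(x)\in\mathbb R^d$ with $\|a(x)\|\le R$. Suppose adjacent labels differ by at most $2$. Then there are a dimension $k$, finitely supported probability measures $\nu_x$ on $\mathbb R^k$, and a Lipschitz map $F:\mathbb R^k\to\mathbb R^d$ such that:*

1. *$W_1(\nu_x,\nu_y)\le C\sqrt{\log R}$ for adjacent $x,y$;*
2. *$F=a(x)$ on the support of $\nu_x$, and $\|F\|\le R$ everywhere;*
3. *$\|DF\|_F\le C\log^{3/2}R$ almost everywhere.*

Combining the two lemmas gives the lower bound.

**Theorem 1.** *For every $d\ge2$ and $\varepsilon>0$ there are a dimension $k$, a cube $\Xi\subset\mathbb R^k$, and an $\varepsilon$-sensitive map $\mathbb P$, with a positive density that is smooth in $(\theta,\xi)$, for which the following hold for all $n$.*

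1. *Every $n$-point map with $\operatorname{err}(\hat{\mathbb P})\le c\varepsilon/\log^2d$ satisfies*
$$
\operatorname{sens}(\hat{\mathbb P})\ge\frac{c\,\varepsilon\sqrt d}{\log^2d}.\tag{3}
$$
2. *Let $\xi_1(\cdot),\dots,\xi_n(\cdot)$ be jointly measurable random functions whose values at each fixed $\theta$ are independent draws from $\mathbb P(\theta)$. Then (3) holds on an event of probability at least $1-C/n$.*

The proofs of Lemmas 3 and 4 and of Theorem 1 are in the Appendix.

**Remark 1.** The accuracy required in the first claim is weak. A large fixed sample from $\mathbb P(0)$ has sensitivity zero and tracking error at most about $\varepsilon$. Reducing that error by a polylogarithmic factor already forces (3). The second claim is not caused by jumps: for a smooth positive density on a cube, the Knothe–Rosenblatt map produces independent draws that depend smoothly on $\theta$.

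### B. Upper bound

**Theorem 2.** *Let $\mathbb P$ be $\varepsilon$-sensitive on a compact convex set $\Xi$ of any dimension, and let $\delta>0$. For all sufficiently large $n$ there is an $n$-point map with*

$$
\operatorname{err}(\hat{\mathbb P})\le\delta,\qquad\operatorname{sens}(\hat{\mathbb P})\le\varepsilon\sqrt d+\delta.
$$

The proof is in the Appendix.

**Remark 2.** Theorem 2 shows that the first claim of Theorem 1 is optimal up to the factor $\log^2d$. Its samples are constructed from $\mathbb P$. We claim no matching upper bound for independent draws.

## IV. Stability guarantee

We now show that large empirical sensitivity breaks the conclusion of Lemma 1 as well as its hypothesis. Fix $\lambda=1$. Let $\mathcal L$ be the class of losses

$$
l(\theta,\zeta)=\tfrac12\|\theta\|^2+\psi(\theta,\zeta),
$$

where $\psi$ is smooth and its Hessian has operator norm at most $1/4$. Lemma 1 applies with $m=3/4$, $L=1/4$ and $\mu=7/4$, which gives

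$$
\kappa=\big(8\operatorname{sens}(\hat{\mathbb P})+1\big)/21.\tag{4}
$$

In particular, retraining on the population converges for every $l\in\mathcal L$ when $\varepsilon<5/2$.

**Theorem 3.** *There is a universal constant $C$ for which the following hold.*

1. *Let $\varepsilon\le2/\sqrt d$. Every $\varepsilon$-sensitive population has $n$-point maps of arbitrarily small tracking error on which, for every $l\in\mathcal L$, DR-RRM converges linearly to a unique stable point.*
2. *Let $\varepsilon\ge C\log^2d/\sqrt d$, and let $\mathbb P$ be the population of Theorem 1. For every $n$-point map of finite sensitivity with $\operatorname{err}(\hat{\mathbb P})\le c\varepsilon/\log^2d$, some $l\in\mathcal L$ has at least three stable points. For another $l\in\mathcal L$, DR-RRM has a cycle of period two.*

*Proof.* The first claim follows from Theorem 2 and (4).

For the second, let $K_0$ be a large universal constant. By (2) and (3), a suitable choice of $C$ gives an interior point of differentiability $\theta_0$ and a unit vector $v$ with

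$$
K:=\frac1n\sum_i\|J_iv\|>K_0.
$$

Write $\xi_i=\xi_i(\theta_0)$ and $u_i=J_iv/\|J_iv\|$, with $u_i=0$ if $J_iv=0$. Choose $\delta>0$ so that the $\delta$-ball around $\theta_0$ lies in $\Theta$ and distinct atoms are more than $2\delta$ apart.

Coinciding atoms have the same $u_i$. Radial cutoffs therefore give a smooth function $h$ that equals $u_i^\top(\zeta-\xi_i)$ near each $\xi_i$ and satisfies

$$
|h|\le C\delta,\qquad\|\nabla h\|\le C,\qquad\|\nabla^2h\|_{\rm op}\le C/\delta.
$$

Define

$$
l_\pm(\theta,\zeta)=\tfrac12\|\theta-\theta_0\|^2\mp c_0\,\delta\sin\!\big(v^\top(\theta-\theta_0)/\delta\big)\,h(\zeta).
$$

For a small universal $c_0>0$, both losses belong to $\mathcal L$ and $c_0|h|\le\delta/2$.

Let $\theta=\theta_0+tv$ with $|t|\le\delta$, and put $H(t)=\mathbb E_{\hat{\mathbb P}(\theta)}h(\zeta^*(\theta,\xi))$. The loss is $C|t|$-Lipschitz in $\zeta$. Comparing $\zeta^*$ with the feasible point $\xi$ gives $\|\zeta^*-\xi\|\le C|t|$. Also $\mathbb E_{\hat{\mathbb P}(\theta)}h=Kt+o(t)$. Thus the continuous function $H$ satisfies $H(0)=0$ and $H(t)/t\ge K-C$ for small $t\ne0$.

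The update (1) sends $\theta_0+tv$ to $\theta_0+U(t)v$, where

$$
U(t)=\pm c_0H(t)\cos\big(U(t)/\delta\big).
$$

Hence $U$ is continuous, $U(0)=0$ and $|U|\le\delta/2$. For $K_0$ large enough, $\pm U(t)/t\ge2$ near zero.

For $l_+$, the intermediate value theorem gives a fixed point on each side of zero. Together with zero, these give three stable points.

For $l_-$, we have $U(U(t))\ge4t$ for small $t>0$. Thus $U\circ U$ has a smallest positive fixed point $t_1$. On $(0,t_1]$ we have $U(U(t))\ge t>0$, so $U$ has no zero there and remains negative. Therefore $t_1$ has period exactly two. ∎

**Remark 3.** For large $d$, the second claim applies at sensitivities far below the population threshold $5/2$. It limits guarantees that, like Lemma 1, hold for all admissible losses at once. The stable points it produces may be close together, so it does not exclude convergence to a small neighborhood.

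## V. Examples

Two examples show which features of the setting are needed for the gap.

**Scalar data.** Let $k=1$, and let $q_\theta$ be the quantile function of $\mathbb P(\theta)$. Put $\xi_i(\theta)=n\int_{(i-1)/n}^{i/n}q_\theta$. Then

$$
\frac1n\sum_i|\xi_i(\theta)-\xi_i(\theta')|\le\int_0^1|q_\theta-q_{\theta'}|=W_1(\mathbb P(\theta),\mathbb P(\theta')).
$$

Sensitivity is preserved, and the tracking error is at most $\operatorname{diam}(\Xi)/n$.

**Variable weights.** Let $k$ be arbitrary. Add to $\xi\sim\mathbb P(\theta)$ independent noise with a smooth density $\gamma$ of small support. Round the result to a grid with rounding error at most $h$, and project onto $\Xi$. The resulting law has a fixed finite support and model-dependent weights.

A 1-Lipschitz test function pulls back under this procedure to one with Lipschitz constant at most $1+h\|\nabla\gamma\|_{L^1}$. Choosing first $\gamma$ and then $h$ gives arbitrarily small tracking error and sensitivity at most $(1+o(1))\varepsilon$. The weighted reference distributions of [3] therefore escape Theorem 1, whereas empirical distributions do not.

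## VI. Conclusion

With unrestricted data dimension, replacing a population by an accurate equally weighted sample increases sensitivity by a worst-case factor between $c\sqrt d/\log^2d$ and $\sqrt d$. More data do not remove this loss, but model-dependent weights do. The logarithmic gap remains open, as does the correct factor for a fixed data dimension $k\ge2$.

## Appendix

### Proof of Lemma 3

The map $V(\theta)=\mathbb E_{\hat{\mathbb P}(\theta)}F$ is Lipschitz. By Lemma 2, almost everywhere,

$$
\operatorname{div}V=\frac1n\sum_i\operatorname{tr}\big(DF(\xi_i)J_i\big)\le\frac An\sum_i\|J_i\|_F.
$$

Let $g$ be a standard Gaussian vector in $\mathbb R^d$. If $J\neq0$ has singular values $s_j$, Jensen's inequality gives $(\sum_js_j^2g_j^2)^{1/2}\ge\sum_js_j^2|g_j|/\|J\|_F$. Hence $\mathbb E\|Jg\|\ge\sqrt{2/\pi}\,\|J\|_F$. Using (2) and $\mathbb E\|g\|\le\sqrt d$, we obtain

$$
\operatorname{div}V\le A\sqrt{\pi d/2}\ \operatorname{sens}(\hat{\mathbb P}).
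$$

By the divergence theorem, $Z_F(\hat{\mathbb P})$ is $1/d$ times the average of $\operatorname{div}V$ over $\Theta$. ∎

### Proof of Lemma 4

We embed a cover of $G_0$ in Euclidean space. The decoder will average the labels of only polynomially many vertices at each point, regardless of the degree of $G_0$.

Put $D=R^9$. A *path* means a non-backtracking walk, and $\bar e$ is the reverse of a directed edge $e$. Covers of $G_0$ inherit its labels.

**Step 1: A cover and its cells.** Given a graph $(V,E)$, form the graph on $V\times\{0,1\}^E$ in which traversing $e$ flips bit $e$, and take a connected component. This is a finite cover. It has at least twice the girth, because a cycle in it projects to a closed path that uses every edge an even number of times.

Repeat until the girth exceeds $4D$, and then once more. We obtain a finite cover $G$ of $G_0$ whose vertices carry strings in $\{0,1\}^M$. Each edge flips one bit, and any path of length at most $4D$ flips distinct bits.

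A *cell* $Q$ is a subcube of $\{0,1\}^M$. We write $x\in Q$ if the string of $x$ lies in $Q$. A path of length at most $4D$ meets each cell in a possibly empty interval, since each bit changes at most once.

Give a cell with $j$ fixed bits the weight

$$
\omega_Q=\int_{1/(2D)}^1q^j(1-q)^{M-j}\,\frac{dq}q.
$$

The factor $q^j(1-q)^{M-j}$ is the probability of selecting those bits when each is selected independently with probability $q$. Thus $\sum_{Q\ni x}\omega_Q=\log(2D)$.

Consider a path $x_0,\dots,x_t$ with $t\le D/2$, and let $1\le i<j\le t-1$. The cells that meet it exactly in $x_i,\dots,x_j$ have total weight

$$
\int_{1/(2D)}^1q(1-q)^{j-i}\,dq\ge\frac1{22(j-i)^2}.\tag{5}
$$

For the inequality, integrate over $\frac1{4(j-i)}\le q\le\frac1{2(j-i)}$, where $(1-q)^{j-i}\ge1/2$.

**Step 2: The embedding.** Let $\mathbb R^k$ be the orthogonal sum of one copy of $\mathbb R$ for each edge of $G$ and one copy of $\mathbb R^d$ for each cell. We call these summands *blocks*. Fix an orientation of $G$. For a directed edge $e=(x,y)$, define $s_e\in\mathbb R^k$ to have

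- component $\pm1$ in the block of that edge, according to its orientation;
- component $\sqrt{\omega_Q}\,(a(y)-a(x))$ in each cell $Q$ containing both $x$ and $y$;
- all other components zero.

Then $s_{\bar e}=-s_e$, and $\|s_e\|\le\beta:=\sqrt{1+4\log(2D)}\le R$.

Fix a base vertex of $G$. Let $X$ be the set of sums $\sum s_e$ along walks from that vertex. The edge components of $p\in X$ form an integer flow, which determines both $p$ and the endpoint of the walk. In particular, bounded sets contain finitely many points of $X$.

Join $p$ to $p+s_e$ for every $e$ leaving its endpoint. This makes $X$ a cover of $G$. Moreover,

$$
\|p-p'\|^2\le4D\ \Longrightarrow\ p,p'\text{ are joined by a path of length at most }\|p-p'\|^2.\tag{6}
$$

Indeed, the difference of their flows is supported on at most $4D$ edges, hence on a forest. It must therefore be the unit flow along a path between the two endpoints.

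**Step 3: The measures.** The fiber $X_x$ over a vertex $x$ of $G$ is a coset of the lattice $\Lambda$ of sums along closed walks. Let $Y$ be the span of $\Lambda$, let $r=\dim Y$, and let $\Pi_Y$ be the orthogonal projection onto $Y$.

Normalize volume on $Y$ so that $\Lambda$ has covolume one. Mollifying the indicator of a fundamental parallelepiped gives a smooth compactly supported density $\rho$ whose $\Lambda$-translates sum to one. The same holds for $\rho_N(u)=N^{-r}\rho(u/N)$, for every positive integer $N$. Let $\nu_x$ give mass $\rho_N(\Pi_Yp)$ to $p\in X_x$.

Let $e=(x,y)$ and $s=\Pi_Ys_e$. Translating $\nu_y$ by $-s_e$ costs at most $\beta$ and gives masses $\rho_N(\Pi_Yp+s)$ on $X_x$. The projection $\Pi_Y$ is an isometry on $X_x$.

For a 1-Lipschitz $\varphi$ on $Y$ with $\varphi(0)=0$, put $\varphi_N(u)=\varphi(Nu)/N$. Taylor expansion, a Riemann sum and integration by parts give

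$$
\sum_{u\in\Pi_YX_x}\varphi(u)\big(\rho_N(u+s)-\rho_N(u)\big)=\int\varphi_N\,\partial_s\rho+O(1/N)\le\beta+O(1/N).
$$

The error is uniform in $\varphi$, since each $\varphi_N$ is 1-Lipschitz and vanishes at zero. Hence $W_1(\nu_x,\nu_y)\le3\beta$ for large $N$.

For a vertex of $G_0$, average these measures over its fiber in $G$. Each edge of $G_0$ lifts to a perfect matching between fibers, so claim 1 follows. It remains to extend the labels from $X$ to $\mathbb R^k$.

**Step 4: Directional residuals.** A *route* to a block $b$ is a path in $X$, of length between $1$ and $2D$, of the following kind:

- if $b$ is an edge, the last edge of the path lies over $b$;
- if $b$ is a cell, the last vertex is the only vertex of the path in $b$.

Step 1 gives three facts.

- **(R1)** There is at most one route from a given point to a given block. Two distinct routes would have to branch. The path joining their ends would then repeat an edge of $G$, or leave and re-enter a cell.
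- **(R2)** A route extended backwards to a path of length at most $2D$ is still a route.
- **(R3)** All vertices of a route to $b$, except possibly the last, have the same $b$-component.

Let $e$ be a directed edge of $X$ leaving $p$. Let $T_e$ multiply block $b$ by $(1-\ell/D)_+$ if a route to $b$ of length $\ell$ starts with $e$, and by zero otherwise. Define the 1-Lipschitz function

$$
\eta_e(z)=\|T_e(z-p)\|.
$$

It measures the part of $z-p$ that lies ahead of $e$.

Consider a path of length $1\le t\le D/2$ from $p$ to $p'$, with first edge $e$ and last edge $e'$. We claim that, at every $z$,

$$
\sqrt t\le2(\eta_e+\eta_{\bar e'}),\qquad\|a(p)-a(p')\|\le C\sqrt{\log R}\,(\eta_e+\eta_{\bar e'}),\tag{7}
$$

$$
\eta_{e'}\le\eta_e+t\|z-p\|/D.\tag{8}
$$

In addition, summing over the last edges of all paths of length $t$ from $p$,

$$
\sum_{e'}\eta_{e'}^2\le\|z-p\|^2.\tag{9}
$$

By (R2) and (R3), $\eta_{e'}(z)=\|T_{e'}(z-p)\|$. Each multiplier of $T_{e'}$ exceeds the corresponding multiplier of $T_e$ by at most $t/D$, which proves (8). By (R1) and (R2), different last edges involve disjoint sets of blocks, which proves (9).

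For (7), let $a_0,\dots,a_t$ be the labels along the path. Let $\Pi$ project onto the blocks of its edges and of the cells that meet it but contain neither endpoint. Both $T_e$ and $T_{\bar e'}$ multiply these blocks by at least $1/2$. By the triangle inequality and (5),

$$
4(\eta_e+\eta_{\bar e'})^2\ge\|\Pi(p'-p)\|^2\ge t+\frac S{22},\qquad S:=\sum_{1\le i<j\le t-1}\frac{\|a_i-a_j\|^2}{(j-i)^2}.
$$

This proves the first inequality in (7), and also the second when $t\le2$.

For $t>2$, split an interval $I\subset\{1,\dots,t-1\}$ into its first half $I'$, rounded up, and the remainder $I''$. By Jensen's inequality, the mean labels satisfy

$$
\|\bar a_I-\bar a_{I'}\|^2\le\frac{|I''|}{|I'|\,|I|^2}\sum_{I'\times I''}\|a_i-a_j\|^2\le\sum_{I'\times I''}\frac{\|a_i-a_j\|^2}{(j-i)^2}.
$$

Start from the whole interval and halve repeatedly down to $\{1\}$. The sets of pairs used are disjoint. By Cauchy–Schwarz, $a_1$ lies within $\sqrt{\lceil\log_2t\rceil S}$ of the overall mean. The same holds for $a_{t-1}$. The two end edges change the label by at most $4\le4\sqrt t$ in total, which completes (7).

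**Step 5: A sparse family of weights.** Define the 1-Lipschitz functions

$$
\Psi_p(z)=\max\Big\{\max_{e\text{ leaving }p}\eta_e(z),\ \|z-p\|-R^4\Big\},\qquad\sigma(z)=\min_{p\in X}\Psi_p(z).
$$

Assign weights to each vertex $p$ and each directed edge $e$ leaving $p$:

$$
w_p=\big(\tfrac14-\Psi_p\big)_+,\qquad w_e=\Big(\min\{\eta_e,\ \eta_{\bar e},\ 2\sigma-\Psi_p\}-\tfrac1{16}\Big)_+.
$$

Both carry the label $a(p)$. All weights are 3-Lipschitz.

Fix $z$ and $p_0\in X$ with $\|z-p_0\|<R$. Then $\sigma\le\Psi_{p_0}<R$. We prove three properties at $z$.

*(a) Labels of positive weight differ by at most $C\sqrt{\log R}\,(1+\sigma)$.*

Suppose $\Psi_p\le2R$. Then $\|p-p_0\|^2\le4R^8\le D/2$. By (6) and (7), $p$ is within $36R^2$ steps of $p_0$. We may therefore apply (7) to any two distinct such vertices, obtaining

$$
\Psi_p+\Psi_{p'}\ge\tfrac12,\qquad\|a(p)-a(p')\|\le C\sqrt{\log R}\,(\Psi_p+\Psi_{p'}).\tag{10}
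$$

A positive weight requires $\Psi_p<\max\{1/4,2\sigma\}$, so (a) follows.

*(b) At most $R^7$ weights are positive.*

By (10), at most one vertex weight is positive. If $w_e>0$, then both $\eta_e$ and $\eta_{\bar e}$ exceed $1/16$. One of $e,\bar e$ ends a path from $p_0$ of length at most $37R^2$. By (9), there are at most $256R^2$ such last edges for each length. The total count is at most $1+512\cdot37R^4\le R^7$.

*(c) The largest weight is at least $(1+\sigma)/20$.*

Let $p_*$ minimize $\Psi_p$, so that $w_{p_*}\ge1/4-\sigma$. It suffices to find, when $\sigma>0$, an edge of weight at least $\sigma-1/8$. This is because

$$
\tfrac7{15}\big(\tfrac14-\sigma\big)+\tfrac8{15}\big(\sigma-\tfrac18\big)\ge\frac{1+\sigma}{20}.
$$

Every vertex $p$ within $53R^2$ steps of $p_0$ has $\|z-p\|\le R+53R^3\le R^4$. Each such vertex therefore has an outgoing edge with $\eta_e\ge\sigma$.

Start from $p_*$ along an edge $e_1$ with $\eta_{e_1}=\sigma$. After traversing $e_j$, stop if $\eta_{\bar e_j}\ge\sigma$. Otherwise continue along an edge $e_{j+1}\ne\bar e_j$ with $\eta_{e_{j+1}}\ge\sigma$.

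If the walk does not stop at step $j$, then (7) gives $\sqrt j<4\sigma<4R$. It thus stops at some $j\le16R^2$, and it stays within $53R^2$ steps of $p_0$.

Let $p$ be the tail of the final edge $e_j$. If $j=1$, then $\Psi_p=\sigma$. Otherwise $\eta_{\bar e_{j-1}}<\sigma$, and (8) bounds the residual of every other edge leaving $p$ by $\sigma+16R^6/D\le\sigma+1/16$. In both cases $\Psi_p\le\sigma+1/16$. Since $\eta_{e_j}$ and $\eta_{\bar e_j}$ are at least $\sigma$, we obtain $w_{e_j}\ge\sigma-1/8$.

**Step 6: The decoder.** Index the weights and their labels by $i$, and put $q=\lceil7\log R\rceil$. On the open set $\{\operatorname{dist}(z,X)<R\}$ define

$$
F_0=\frac{\sum_iw_i^qa_i}{\sum_iw_i^q}.
$$

The sums are locally finite and the denominator is positive, so $F_0$ is locally Lipschitz. Almost everywhere,

$$
DF_0=\frac{q\sum_iw_i^{q-1}(a_i-F_0)\nabla w_i^\top}{\sum_iw_i^q}.
$$

By Hölder's inequality, (b) and (c),

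$$
\frac{\sum_iw_i^{q-1}}{\sum_iw_i^q}\le\frac{R^{7/q}}{\max_iw_i}\le\frac C{1+\sigma}.
$$

Together with (a), this gives $\|DF_0\|_F\le C\log^{3/2}R$.

At $z=p\in X$ we have $\Psi_p=\sigma=0$. Only $w_p$ is then positive, so $F_0(p)=a(p)$.

Finally, set $F=\big(1-2\operatorname{dist}(\cdot,X)/R\big)_+F_0$, extended by zero. Since $\|F_0\|\le R$, the cutoff adds at most $2$ to the derivative bound. Claims 2 and 3 follow. ∎

### Proof of Theorem 1

Let $R=100d$. Take a finite $1/8$-net of the ball of radius $R$ in $\mathbb R^d$. Let $G_0$ join net points at distance at most $2$, and label each point by itself.

Let $\pi(y)$ be obtained by projecting $y$ onto the ball and rounding to a nearest net point. Subdividing a segment shows that $\pi(y)$ and $\pi(y')$ have graph distance at most $1+\|y-y'\|$. In particular, $G_0$ is connected.

Apply Lemma 4 and define

$$
\mathbb P_0(\theta)=\mathbb E\,\nu_{\pi(\theta+g)},\qquad g\sim\mathcal N(0,I_d).
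$$

*Population sensitivity.* For a 1-Lipschitz $\varphi$, put $h(y)=\int\varphi\,d\nu_{\pi(y)}$. Then

$$
|h(y)-h(y')|\le C\sqrt{\log d}\,(1+\|y-y'\|).
$$

For a unit vector $v$, write $g=tv+g_\perp$, where $t=v^\top g$ is independent of $g_\perp$. Differentiating the Gaussian density gives

$$
\partial_v\mathbb E\,h(\theta+g)=\mathbb E\Big[t\big(h(\theta+g)-h(\theta+g_\perp)\big)\Big]\le C\sqrt{\log d}\ \mathbb E(|t|+t^2).
$$

Thus $\operatorname{sens}(\mathbb P_0)\le C\sqrt{\log d}$.

*The statistic.* Under $\mathbb P_0(\theta)$, the vector $F$ has the law of $\pi(\theta+g)$. Since $(s-R)_+\le s^2/(4R)$,

$$
\|\mathbb E_{\mathbb P_0(\theta)}F-\theta\|\le\frac18+\frac{d+1}{4R}\le\frac14.
$$

For $\|\theta\|=1$ we also have $|\theta^\top\pi(y)|\le|\theta^\top y|+1/8$. Hence $\theta^\top F$ has mean at least $3/4$ and second moment at most $C$.

*Smoothing and scaling.* Convolve $\mathbb P_0(\theta)$ and $F$ with a smooth kernel of sufficiently small support. Mix the resulting measure, with weight $R^{-2}$, with the uniform distribution on a cube containing all supports. These operations increase neither the sensitivity nor the bound on $\|DF\|_F$. The density is now positive and smooth in $(\theta,\xi)$.

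Rescaling the data gives an $\varepsilon$-sensitive map $\mathbb P$ and a smooth $F$ such that, for $\|\theta\|=1$,

$$
\|DF\|_F\le A:=\frac{C\log^2d}\varepsilon,\qquad\mathbb E_{\mathbb P(\theta)}\theta^\top F\ge\frac12,\qquad\mathbb E_{\mathbb P(\theta)}(\theta^\top F)^2\le C.
$$

*Conclusion.* Inequality (3) is trivial if the sensitivity is infinite. Otherwise, by Lemma 3, it holds whenever $Z_F(\hat{\mathbb P})\ge1/4$.

Since $Z_F(\mathbb P)\ge1/2$ and $F$ is $A$-Lipschitz, this is the case if $\operatorname{err}(\hat{\mathbb P})\le1/(4A)$. This proves claim 1.

For independent draws, $Z_F(\hat{\mathbb P})$ has mean at least $1/2$. By Jensen's inequality over the sphere, its variance is at most $C/n$, whatever the coupling across models. Chebyshev's inequality proves claim 2. ∎

### Proof of Theorem 2

Extend $\mathbb P$ to $\mathbb R^d$ by projecting onto $\Theta$, and fix a mesh size $h>0$. For some common $N$ and each integer point $y$ in a sufficiently large box, choose an $N$-point measure $\Phi(y)$ on $\Xi$ within distance $h^2$ of $\mathbb P(hy)$.

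Along each grid edge, move the atoms linearly according to an optimal matching. The speed in $W_1$ is at most $h(\varepsilon+2h)$. Extend $\Phi$ to the box by Lemma 2, and project its atoms onto $\Xi$. Let $K<\infty$ be the Lipschitz constant of the result.

For an integer $M$, let

$$
\tau(t)=\lfloor t\rfloor+\min\{1,\ M(t-\lfloor t\rfloor)\}.
$$

This is a continuous staircase that rises on a fraction $1/M$ of the line. Apply it coordinatewise and define

$$
\hat{\mathbb P}(\theta)=M^{-d}\sum_{s\in\{0,1/M,\dots,(M-1)/M\}^d}\Phi\big(\tau(\theta/h+s)\big).
$$

This is an $NM^d$-point map. For $\theta$ outside finitely many hyperplanes, each coordinate is rising for exactly a fraction $1/M$ of the shifts, independently across coordinates.

Move $\theta$ with unit velocity $v$. The terms of the sum behave as follows.

- A term with no rising coordinate is constant.
- A term in which only coordinate $j$ rises moves along a grid edge, with speed at most $M|v_j|(\varepsilon+2h)$.
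- The remaining terms form a fraction at most $d^2/M^2$, and each has speed at most $KM/h$.

Integrate along segments not contained in the exceptional hyperplanes, and use continuity for the rest. Since $\sum_j|v_j|\le\sqrt d$, we obtain

$$
\operatorname{sens}(\hat{\mathbb P})\le(\varepsilon+2h)\sqrt d+\frac{Kd^2}{hM}.
$$

For all but a fraction $d/M$ of the shifts, $\tau(\theta/h+s)$ is a grid point within distance $2\sqrt d$ of $\theta/h$. Therefore

$$
\operatorname{err}(\hat{\mathbb P})\le h^2+2\varepsilon h\sqrt d+\frac{d\operatorname{diam}(\Xi)}M.
$$

Choosing $h$ small and then $M$ large gives the required sensitivity and tracking error at most $\delta/2$, with $n_0=NM^d$ points.

For larger $n$, repeat each atom $\lfloor n/n_0\rfloor$ times and place the remaining atoms at a fixed point. This does not increase the sensitivity, and it adds at most $n_0\operatorname{diam}(\Xi)/n$ to the tracking error. ∎
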